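# Accumulation tests under arbitrary dependence: permutation-based FDR control and its price

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accumulation test rejects an initial segment of a ranked list of hypotheses. Its standard false discovery rate (FDR) guarantee requires independent null p-values. We study two-sample experiments with $m$ samples, assuming only that the null features are jointly exchangeable across samples. Dependence between features, null or not, is unrestricted. For any test statistic and any bounded accumulation function, with at least five samples per group, we construct a modified test that controls the FDR in finite samples. If the features are in fact weakly dependent, samples are exchangeable within groups, and the cutoff is at least a fixed fraction of the list, the modified test asymptotically makes every discovery of the ordinary test run at level $\alpha-O(1/m_*)$, where $m_*$ is the smaller group size. For the SeqStep test based on signs in a balanced design, no valid procedure improves this order in the worst case. Finally, for a fixed cutoff and a known signal distribution, we find the exact limiting power of the best valid procedure at every $m$.

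## 1 Introduction

Prior information often allows a scientist to rank hypotheses $H_1,\dots,H_n$ before testing them. Li and Barber [13] showed how to use such a ranking. They fix a function $\mathsf h\ge0$ with mean one under the null, and reject the first $k$ hypotheses for the largest $k$ with $\sum_{i\le k}\mathsf h(p_i)\le\alpha k$. No individual p-value has to be small. In their gene expression study, these accumulation tests made thousands of discoveries.

That study also shows the limit of the theory. Genes are dependent, while the guarantee assumes independence, and the methods valid under dependence that they tried made at most two discoveries. They left FDR control under dependence as an open problem. The difficulty is real: if all genes are null and identical, their SeqStep test with parameter $2$ has FDR $1/2$.

We address this problem for two-sample permutation tests, the setting of their study. Relabeling the samples produces a whole table of p-values, of which the ordinary test reads one column. We use the remaining columns to protect it against dependence, and obtain three results.

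- **Validity.** The modified tests control the FDR whenever the null features are jointly exchangeable across samples (Theorem 1).
- **The price.** On weakly dependent data, with cutoffs proportional to $n$, they lose $O(1/m)$ of the nominal level in a balanced design (Theorem 2). For the sign-based test, every valid procedure loses this order on some independent data (Theorem 3). The worst-case price is therefore set by the number of samples, although the number of relabelings is exponentially larger.
- **An exact limit.** For a fixed cutoff and known signal distribution, the best limiting power has a closed form, and dependence can cost nothing even with five samples per group (Theorem 4).

**Outline** Section 2 describes the model and the tests, and reviews related work. Section 3 states the results and Section 4 proves them. Section 5 discusses what remains open. A lemma on permutation groups is proved in the appendix.

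## 2 Problem and method

The data are rows $X_1,\dots,X_n\in\mathbb R^m$, one per hypothesis, in ranked order. The treated samples form a set $\omega_0\subset\{1,\dots,m\}$ of size $m_1$. Put $m_0=m-m_1$ and $m_*=\min\{m_0,m_1\}$, and let $\mathcal H_0$ be the set of nulls. Our only assumption for FDR control is the following.

**(A)** The joint law of $(X_i)_{i\in\mathcal H_0}$ is unchanged when the same permutation of the samples is applied to all of these rows.

Fix $\alpha\in(0,1)$. A possibly randomized rejection set $R$ has false discovery proportion $\mathsf{FDP}=|R\cap\mathcal H_0|/\max\{1,|R|\}$. We call $R$ *valid* if $\mathbb E[\mathsf{FDP}]\le\alpha$ for every $\mathcal H_0$ and every law satisfying (A).

**A note on the ranking** We treat the ranking as fixed. A random ranking is allowed if (A) holds conditionally on it.

**Splits** We compare $\omega_0$ with a family $\Omega$ of $N$ splits, on which a group $G$ of sample permutations acts transitively. There are two choices.

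- The *complete family*, for $m_*\ge5$, consists of all subsets of size $m_1$, with $G=S_m$.
- The *affine family* is defined for $m_0=m_1$ and $m=2^r\ge8$. Label the samples by $\mathbb F_2^r$ so that $\omega_0$ is a linear hyperplane. Then $\Omega$ consists of the $N=2(m-1)$ affine hyperplanes, and $G$ is the affine group.

We write $\operatorname{avg}$ for the average over $\Omega$. Functions on $\Omega$ have inner product $\langle u,v\rangle=\operatorname{avg}(uv)$, and $u\otimes u$ is the operator $v\mapsto\langle u,v\rangle u$. For operators, $\|\cdot\|$ is the operator norm. Let $G_\omega$ be the stabilizer of $\omega$, and let $\Pi_\omega$ be the orthogonal projection that averages a function over $G_\omega$. Set $D=m_*-2$.

**Scores** Take any statistics with $T_i(gx,g\omega)=T_i(x,\omega)$ for $g\in G$. Rank the $N$ values $T_i(X_i,\omega)$ in decreasing order, breaking ties uniformly at random, and let $p_i(\omega)$ be the rank divided by $N$. Let $\mathsf h:\{1/N,\dots,1\}\to[0,C]$ have mean $1$ and variance $\sigma^2>0$, so that $\sigma^2\le C-1\le C^2/4$. Define
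$$h_i(\omega)=\mathsf h(p_i(\omega)),\qquad \xi_i=h_i-1 .$$
For every data set, $\operatorname{avg}\xi_i=0$ and $\|\xi_i\|=\sigma$. The ordinary accumulation test at level $\alpha$ has cutoff
$$\widehat k_{\mathsf h}(\alpha)=\max\{k:\widehat{\mathsf{FDP}}_{\mathsf h}(k)\le\alpha\},\qquad \widehat{\mathsf{FDP}}_{\mathsf h}(k)=\frac1k\sum_{i\le k}h_i(\omega_0),$$
where $\max\emptyset=0$.

In a balanced design we also use the *sign scores*: $h_i(\omega)=2$ if the mean of $X_i$ over $\omega$ is below its mean over $\omega^c$, and $h_i(\omega)=0$ if it is above. Ties are settled by a fair coin so that $h_i(\omega)+h_i(\omega^c)=2$. Apart from ties, this is SeqStep with $C=2$ applied to one-sided permutation p-values.

**The tests** Fix candidate cutoffs $0=k_0<k_1<\dots<k_L\le n$, and define
$$B_j=\{k_{j-1}+1,\dots,k_j\},\qquad \Lambda=\sum_{j=1}^L\frac{|B_j|}{k_j}.$$
Then $1\le\Lambda\le1+\log(n/k_1)$.

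**Definition 1** (Pair test and matrix test). Give each block $B$ an estimated null count $\widehat V(B)$ and a charge $c(B)$, in one of two ways.

- The *pair test* uses the affine family and the sign scores, with
$$\widehat V(B)=\max_{\omega\notin\{\omega_0,\omega_0^c\}}\sum_{i\in B}h_i(\omega_0)h_i(\omega),\qquad c(B)=\frac12\Big\|\sum_{i\in B}\xi_i\otimes\xi_i\Big\|.$$
- The *matrix test* uses either family and any scores. With $z_i=(I-\Pi_{\omega_0})\xi_i$ and $\phi_i=(1,\sqrt D\,z_i/\sigma)$, it takes
$$\widehat V(B)=\Big\|\sum_{i\in B}h_i(\omega_0)\,\phi_i\otimes\phi_i\Big\|,\qquad c(B)=2\Big\|\sum_{i\in B}z_i\otimes z_i\Big\|+\frac{3C^2|B|}{D}.$$

Both tests reject $H_1,\dots,H_{\widehat k}$, where
$$\widehat k=\max\{k_j:\widehat{\mathsf{FDP}}(k_j)\le\alpha\},\qquad \widehat{\mathsf{FDP}}(k_j)=\frac1{k_j}\sum_{l\le j}\widehat V(B_l)+\sum_{l=1}^L\frac{c(B_l)}{k_l}.$$

To see the idea, consider signs. SeqStep doubles the number of features with the wrong sign. The pair test quadruples the number with the wrong sign on both the true split and a second split, and takes the least favorable second split. Under weak dependence these estimates nearly agree. Under strong dependence, a pattern that makes the ordinary count too small for many splits also shows up in the paired counts. The matrix test obtains the same protection by accumulating positive semidefinite matrices in place of numbers.

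### 2.1 Related work

Accumulation tests [13] generalize ForwardStop [8] and SeqStep [1], and were extended to interactive procedures in [12]. The guarantees in these papers assume independent nulls. Ordered procedures that need only marginal validity are given by Lynch et al. [14] and Grandhi et al. [7]. Like the Benjamini–Yekutieli procedure [2], they rely on individually small p-values. Other results use a known dependency graph [16], Gaussian scores [20], or a growing number of samples [18].

The closest work uses assumption (A) to build permutation confidence bounds for the number of false discoveries [3, 9, 15, 19]. Such bounds can be converted into FDR guarantees. We know of no result showing that they recover the accumulation estimate up to $O(1/m)$, and of no earlier lower bound for this loss.

Several ingredients are borrowed. Subgroups of permutations with orthogonal contrasts are studied by Koning and Hemerik [11]. Controlling an unknown subset of the data by one eigenvalue is familiar from robust estimation [5]. Deducing mixing from the absence of low-dimensional representations is the quasirandomness argument of Gowers [6].

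## 3 Theoretical results

### 3.1 False discovery rate control

**Theorem 1.** *Under (A), the pair test and the matrix test satisfy $\mathbb E[\mathsf{FDP}]\le\alpha$, for every $n$ and every fixed choice of candidate cutoffs.*

The non-null rows may depend on the null rows in any way.

### 3.2 Power

For power we use a condition on individual rows, which holds whenever each group is an i.i.d. sample and the two groups are independent.

**(B)** The law of each row is unchanged by permuting samples within the two groups.

For $i\ne i'$, let $\beta_{ii'}$ be the total variation distance between the law of $(X_i,X_{i'})$ and the product of its marginals. Set $\beta_{ii}=1$ and
$$\beta=\max_j\frac1{|B_j|^2}\sum_{i,i'\in B_j}\beta_{ii'} .$$
If each row is independent of each of the others, with at most $\Delta$ exceptions, then $\beta\le(\Delta+1)/\min_j|B_j|$.

**Theorem 2.** *Assume (B). Let $\eta=1/(m-1)$ for the pair test and $\eta=7C^2/(2D)$ for the matrix test. There is a random variable $Z\ge0$ with $\mathbb E Z\le Cm\Lambda\sqrt\beta$ such that*
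$$\widehat{\mathsf{FDP}}(k_j)\le\widehat{\mathsf{FDP}}_{\mathsf h}(k_j)+\eta\Lambda+Z\quad\text{for all }j .$$

Now fix $m$ and $\kappa\in(0,1)$, and let $n\to\infty$. We say that rejection sets $R_n$ *lose at most $\epsilon$* along a sequence of problems if
$$\mathbb P\Big\{\widehat k_{\mathsf h}(\alpha-\epsilon)\ge\kappa n\ \text{ and }\ \{1,\dots,\widehat k_{\mathsf h}(\alpha-\epsilon)\}\not\subseteq R_n\Big\}\to0 .$$

**Corollary 1.** *Take $k_1=\lceil\kappa n\rceil$, $k_L=n$ and $\max_{j\ge2}|B_j|=o(n)$. If (B) holds and $\beta\to0$, each test loses at most $\epsilon$ for every $\epsilon>\eta\,(1+\log(1/\kappa))$.*

### 3.3 Limits for all valid procedures

**Theorem 3.** *Let $m_0=m_1$, $\kappa=1/2$ and $0\le\epsilon<\alpha$, and use the sign scores. Suppose that valid procedures $R_n$ lose at most $\epsilon$ along every sequence of problems with independent rows satisfying (B). Then*
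$$\epsilon\ge\frac{1-\alpha}{4m}.$$

These procedures may use all of the data and need not reject an initial segment. When $m\ge8$ is a power of two, the pair test achieves $\epsilon=1.7/(m-1)$ in the same setting.

Theorem 3 concerns procedures that adapt to an unknown cutoff. For a fixed cutoff and a known distribution, the optimum can be computed exactly. Let $P$ be a law on $\mathbb R^m$ satisfying (B). Here $\Omega$ denotes all subsets of size $m_1$, with no restriction on the group sizes. For $\omega=g\omega_0$, let $P_\omega=gP$ be the law of the permuted row, which is well defined by (B). Define
$$\rho(P)=\max_{\emptyset\ne A\subseteq\Omega}\ \frac{|A|}{N}\,\Big(\bigwedge_{\omega\in A}P_\omega\Big)(\mathbb R^m),$$
where $\bigwedge$ denotes the largest measure dominated by all of its arguments.

**Theorem 4.** *Let the rows be i.i.d. from $P$. The supremum, over valid procedures that may depend on $P$, of the probability of rejecting all $n$ hypotheses converges to $\min\{1,\alpha/\rho(P)\}$.*

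The term $A=\Omega$ is the mass of the largest exchangeable component of $P$, that is, the identifiable null proportion. The proof shows that this term constrains procedures even when they need only be valid for independent rows. The other sets $A$ account for the whole cost of dependence.

*Example.* Let $m_0=m_1$. Let $U$ be uniform on the standard basis vectors $e_1,\dots,e_m$, and let $U_0$ be uniform on $\{e_s:s\in\omega_0\}$. Put
$$P^\pi=\pi U+(1-\pi)U_0. \tag{1}$$
If the splits in $A$ have exactly $t$ samples in common, then $|A|/N\le2^{-t}$ and the common mass is $\pi+2t(1-\pi)/m$. For $\pi\ge2/(m+2)$, the product is at most $2^{-t}(1+t)\pi\le\pi$, so $\rho(P^\pi)=\pi$. With five samples per group, dependence therefore costs nothing in Theorem 4 once $\pi\ge1/6$.

## 4 Proofs

The matrix test relies on three properties of the splits, proved in Appendix A. For $A\subseteq\Omega$ we write $a=|A|/N$.

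**Lemma 1.** *Both families of splits have the following properties.*

1. *If $\operatorname{avg}v=0$, then $\operatorname{avg}_\omega\|\Pi_\omega v\|^2\le\|v\|^2/(2D)$.*
2. *Every nonzero $G_{\omega_0}$-invariant subspace of the range of $I-\Pi_{\omega_0}$ has dimension at least $D$.*
3. *If $h:\Omega\to[0,C]$ has mean one and $\xi=h-1$, then for every $A\subseteq\Omega$,*
$$\Big|\operatorname{avg}_\omega\big[\mathbb 1_A(\omega)h(\omega)\langle\mathbb 1_A,\Pi_\omega\xi\rangle\big]\Big|\le\frac{3C^2a}{2D}.$$

### 4.1 Proof of Theorem 1 (FDR control)

The main step is deterministic. Fix any $V$ score functions $h_1,\dots,h_V$. Let $\widehat V(\omega)$, $z_i(\omega)$ and $\phi_i(\omega)$ be the quantities of Definition 1, computed from these functions with $\omega$ in the role of $\omega_0$. Put
$$\lambda^*=\Big\|\sum_i\xi_i\otimes\xi_i\Big\|,\qquad\lambda(\omega)=\Big\|\sum_iz_i(\omega)\otimes z_i(\omega)\Big\|.$$

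**Lemma 2.** *For the pair test,*
$$\operatorname{avg}(V-\widehat V)_+\le\lambda^*/2. \tag{2}$$
*For the matrix test,*
$$\operatorname{avg}(V-\widehat V)_+\le\lambda^*+2C^2V/D, \tag{3}$$
$$\lambda(\omega)\le\lambda^*\ \text{ for all }\omega,\qquad\operatorname{avg}\lambda\ge\Big(1-\frac1{2D}\Big)\lambda^*. \tag{4}$$

For the ordinary sum $\sum_ih_i(\omega)$, Cauchy–Schwarz bounds the average shortfall by $\frac12\sqrt{V\lambda^*}$. When $\lambda^*$ is of order $V/m$, Lemma 2 improves this from order $V/\sqrt m$ to order $V/m$.

*Proof.* Let $e=V-\widehat V$ and $A=\{\omega:e(\omega)>0\}$. For (2) and (3) we may assume that $A$ is nonempty.

*Proof of (2).* Here $\xi_i(\omega^c)=-\xi_i(\omega)$. Averaging over a second split and its complement gives $\widehat V(\omega)\ge\sum_ih_i(\omega)$. Hence $\widehat V(\omega)+\widehat V(\omega^c)\ge2V$, and $A$ contains no complementary pair.

For distinct $\omega,\omega'\in A$, use the complement of each as the second split for the other:
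$$\widehat V(\omega)+\widehat V(\omega')\ge\sum_i\big[(1+\xi_i(\omega))(1-\xi_i(\omega'))+(1+\xi_i(\omega'))(1-\xi_i(\omega))\big]=2V-2\sum_i\xi_i(\omega)\xi_i(\omega').$$
Thus $\sum_i\xi_i(\omega)\xi_i(\omega')\ge(e(\omega)+e(\omega'))/2$. This also holds for $\omega=\omega'$, when the left side is $V$. Summing over $A\times A$ gives
$$\sum_i\langle\mathbb 1_A,\xi_i\rangle^2\ge a\operatorname{avg}(e_+).$$
On the left we may replace $\mathbb 1_A$ by its odd part under complementation, which has squared norm $a/2$. The left side is therefore at most $\lambda^*a/2$.

*Proof of (3).* Put $f=\mathbb 1_A/a$ and $y_i=\langle f,\xi_i\rangle$. Then $\|f\|^2=1/a$, so $a\sum_iy_i^2\le\lambda^*$. Evaluate the quadratic form defining $\widehat V(\omega)$ at the vector $(1,-\sigma f/(2\sqrt D))$. Using $(1-x/2)^2\ge1-x$,
$$\widehat V(\omega)\Big(1+\frac{\sigma^2}{4Da}\Big)\ge\sum_ih_i(\omega)\Big(1-\frac{\langle f,z_i(\omega)\rangle}2\Big)^2\ge\sum_ih_i(\omega)\big(1-y_i+\langle f,\Pi_\omega\xi_i\rangle\big).$$
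Multiply by $\mathbb 1_A(\omega)$ and average. We have $\operatorname{avg}(\mathbb 1_Ah_i)=a(1+y_i)$ and $\operatorname{avg}(\mathbb 1_A\widehat V)\le aV$. Part 3 of Lemma 1 then yields
$$\operatorname{avg}(\mathbb 1_A\widehat V)+\frac{\sigma^2V}{4D}\ge a\sum_i(1-y_i^2)-\frac{3C^2V}{2D}.$$
The terms linear in $y_i$ have cancelled. Since $\operatorname{avg}(e_+)=aV-\operatorname{avg}(\mathbb 1_A\widehat V)$ and $\sigma^2\le C^2/4$, we obtain (3).

*Proof of (4).* The operator defining $\lambda(\omega)$ is a compression of $\sum_i\xi_i\otimes\xi_i$, so $\lambda(\omega)\le\lambda^*$. If $\lambda^*>0$, let $v$ be a unit top eigenvector, which has mean zero. Then $\sum_i\xi_i\otimes\xi_i\succeq\lambda^*v\otimes v$, so $\lambda(\omega)\ge\lambda^*(1-\|\Pi_\omega v\|^2)$. Now apply part 1 of Lemma 1. □

*Proof of Theorem 1.* Let $V_j$, $\widehat V_j(\omega)$, $\lambda_j^*$ and $\lambda_j(\omega)$ refer to the null rows in $B_j$. Define
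$$E(\omega)=\sum_j\frac{(V_j-\widehat V_j(\omega))_+}{k_j},\qquad\ell^*=\sum_j\frac{\lambda_j^*}{k_j},\qquad\ell(\omega)=\sum_j\frac{\lambda_j(\omega)}{k_j}.$$
Adding rows can only increase the estimates and charges in Definition 1. In particular $\widehat V(B_j)\ge\widehat V_j(\omega_0)$. So whenever $\widehat k>0$,
$$\sum_j\frac{c(B_j)}{k_j}\le\alpha\quad\text{and}\quad\mathsf{FDP}\le\alpha-\sum_j\frac{c(B_j)}{k_j}+E(\omega_0). \tag{5}$$

We will bound $\mathsf{FDP}$ by $F(\omega_0)$, where $F(\omega)$ depends only on $\omega$ and the null scores, and is unchanged when $G$ acts on both. By (A), the joint law of the null scores is $G$-invariant. Transitivity gives $\mathbb EF(\omega_0)=\mathbb E\operatorname{avg}F$, so it suffices to show $\operatorname{avg}F\le\alpha$. We may define $F$ by cases according to $\ell^*$, which is $G$-invariant.

*Pair test.* The total charge is at least $\ell^*/2$. If $\ell^*/2>\alpha$, nothing is rejected and we take $F=0$. Otherwise take $F=\alpha-\ell^*/2+E$, and apply (5) and (2).

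*Matrix test.* Put $\alpha_0=\alpha-3C^2\Lambda/D$. If $\alpha_0<0$, nothing is rejected, so assume $\alpha_0\ge0$. By (4), we can write $\ell(\omega)=\ell^*(1-x(\omega))$ with $0\le x\le1$ and $\operatorname{avg}x\le1/(2D)$.

If $\ell^*>\alpha_0$, a rejection requires $2\ell(\omega_0)\le\alpha_0$, and hence $x(\omega_0)>1/2$. Take $F=\mathbb 1\{x>1/2\}$. Then $\operatorname{avg}F\le1/D\le\alpha$, where the last step uses $\alpha_0\ge0$.

If $\ell^*\le\alpha_0$, take $F=(\alpha_0-2\ell)_++E$. Convexity in $x$ gives $(\alpha_0-2\ell)_+\le(\alpha_0-2\ell^*)_++\alpha_0x$. By (3),
$$\operatorname{avg}F\le(\alpha_0-2\ell^*)_++\frac{\alpha_0}{2D}+\ell^*+\frac{2C^2\Lambda}D\le\alpha_0+\frac1{2D}+\frac{2C^2\Lambda}D\le\alpha.\qquad\square$$

### 4.2 Proof of Theorem 2 and Corollary 1 (power)

Suppose that $Y_i$ is a vector computed from row $i$ and its own tie-breaking variables, and that all possible inner products of two such vectors lie in an interval of length $b^2$. Expanding the square and using the definition of total variation,
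$$\mathbb E\Big\|\sum_{i\in B}(Y_i-\mathbb EY_i)\Big\|^2\le b^2|B|^2\beta \tag{6}$$
for each block $B$. For operators, we apply this with the Frobenius norm, which dominates the operator norm.

Write $S(B)=\sum_{i\in B}h_i(\omega_0)$. Both tests have $\widehat V(B)\ge S(B)$. Define
$$Z=\sum_j\frac{\widehat V(B_j)-S(B_j)+(c(B_j)-\eta|B_j|)_+}{k_j}.$$
The inequality of the theorem holds with this $Z$. It remains to show that the numerator for a block $B$ has mean at most $Cm|B|\sqrt\beta$.

*Pair test.* Write $\omega_0=\ker J$, and index complementary pairs of splits by nonzero linear functionals $u$. Translation by $s\in\omega_0$ preserves both groups, and multiplies the sign indexed by $u$ by $(-1)^{u(s)}$. By (B), this has two consequences:

- $\mathbb E[h_i(\omega_0)\xi_i(\omega)]=0$ for $\omega\notin\{\omega_0,\omega_0^c\}$;
- the product of the signs indexed by $u$ and $u'$ has mean zero unless $u+u'\in\{0,J\}$.

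Now $\widehat V(B)-S(B)=\max_\omega\sum_{i\in B}h_i(\omega_0)\xi_i(\omega)$ is the largest absolute value among $m-2$ centered sums. Bounding the maximum by the root sum of squares, (6) with $b^2=8$ shows that its mean is at most $|B|\sqrt{8m\beta}$.

The second-moment matrix of the $m-1$ signs has at most two nonzero entries per row, so $\|\mathbb E\,\xi_i\otimes\xi_i\|\le2/(m-1)$. By (6) with $b=1$, the mean of $(c(B)-\eta|B|)_+$ is at most $|B|\sqrt\beta/2$. Finally, $\sqrt{8m}+1/2\le2m$.

*Matrix test.* Let $w=1$ or $w=h_i(\omega_0)$. By (B), the vector $\mathbb E[wz_i]$ is $G_{\omega_0}$-invariant. It lies in the range of $I-\Pi_{\omega_0}$, so it is zero. The operator $\mathbb E[w\,z_i\otimes z_i]$ commutes with $G_{\omega_0}$ and has trace at most $\sigma^2\mathbb Ew$. By part 2 of Lemma 1, each of its nonzero eigenvalues has multiplicity at least $D$. Its norm is therefore at most $\sigma^2\mathbb Ew/D$.

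It follows that
$$\mathbb E[h_i(\omega_0)\,\phi_i\otimes\phi_i]\preceq\mathbb E[h_i(\omega_0)]\,I,\qquad\|\mathbb E\,z_i\otimes z_i\|\le\sigma^2/D .$$
Since $\|\phi_i\|^2\le1+D$, (6) gives $\mathbb E[\widehat V(B)-S(B)]\le C(1+D)|B|\sqrt\beta$. Since $2\sigma^2+3C^2\le7C^2/2$, it also bounds the mean of $(c(B)-\eta|B|)_+$ by $2\sigma^2|B|\sqrt\beta$. Finally, $C(1+D)+2\sigma^2\le C(D+3)\le Cm$. □

*Proof of Corollary 1.* If $k=\widehat k_{\mathsf h}(\alpha-\epsilon)\ge\kappa n$, let $k_j$ be the first candidate cutoff with $k_j\ge k$. The scores are bounded and $k_j-k=o(n)$, so $\widehat{\mathsf{FDP}}_{\mathsf h}(k_j)\le\alpha-\epsilon+o(1)$. Also $Z\to0$ in probability. Theorem 2 gives $\widehat k\ge k_j$ outside an event of vanishing probability. □

### 4.3 Proof of Theorem 3 (lower bound)

Fix $\pi\in(0,\alpha-\epsilon)$, and call the first $\lceil n/2\rceil$ rows the *top* of the list. Consider two problems with independent rows:

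- In $Q$, every row has the law $P^\pi$ of (1).
- In $Q'$, the top rows have law $P^\pi$ and the others have law $U$.

Under $P^\pi$, the sign score has mean $\pi$. So, with probability tending to one, $R_n$ contains every hypothesis under $Q$, and contains the top under $Q'$.

We now build a dependent problem that always looks like $Q$ or $Q'$. Let $\delta=(1-\pi)/m$, and draw one sample $s$ uniformly from $\{1,\dots,m\}$. Assign types to the rows, independently of each other and of $s$.

- With probability $\pi$, a row is null and is drawn from $U$.
- Below the top only, with a further probability $\delta$, a row is null and equals $e_s$.
- Every other row is non-null. In the top it is drawn from $U_0$. Below the top it is drawn from the normalized version of $(1-\pi)U_0-\delta\,\mathsf{pt}_{e_s}$ if $s\in\omega_0$, and of $(1-\pi)U-\delta\,\mathsf{pt}_{e_s}$ otherwise.

Here $\mathsf{pt}$ denotes a point mass. Both measures are nonnegative by the choice of $\delta$. Given the types, (A) holds because $s$ is uniform, so $\mathbb E[\mathsf{FDP}]\le\alpha$.

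Given $s\in\omega_0$, the data have law $Q$. Everything is then rejected with probability tending to one, and $\mathsf{FDP}\to\pi+\delta/2$ in probability.

Given $s\notin\omega_0$, the data have law $Q'$. Conditionally on the data and $s$, each row below the top is null with probability at least $\pi$. The conditional null probabilities in the top have average tending to $\pi$, by the law of large numbers. Since $R_n$ contains the top with probability tending to one, its expected FDP is at least $\pi-o(1)$.

The two cases are equally likely, so $\alpha\ge\pi+(1-\pi)/(4m)$. Let $\pi\uparrow\alpha-\epsilon$. □

### 4.4 Proof of Theorem 4 (exact limit)

*Upper bound.* Let $A$ attain $\rho(P)$. Put $\nu=\bigwedge_{\omega\in A}P_\omega$, with total mass $t>0$. Draw $g\in S_m$ uniformly, and independently declare each row null with probability $t$. Given $g$, draw the null rows independently from $g^{-1}\nu/t$.

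If $g\omega_0\in A$, then $g^{-1}\nu\le P$, and we draw any non-null rows independently from $(P-g^{-1}\nu)/(1-t)$. Otherwise we draw them arbitrarily. Given $\mathcal H_0$, assumption (A) holds because $g$ is uniform. Given $g\omega_0\in A$, the rows are i.i.d. from $P$.

Suppose a valid procedure rejects everything with probability $r_n$ under $P$. Since $|\mathcal H_0|/n\to t$ in mean,
$$\alpha\ge\frac{|A|}N\,t\,r_n-o(1)=\rho(P)\,r_n-o(1).$$
When $A=\Omega$, the measure $\nu$ is exchangeable and this construction has independent rows.

*Attainment.* Partition $\mathbb R^m$ according to the ordering of the densities of the $P_\omega$ with respect to $\sum_\omega P_\omega$. Refine this partition by all of its images under $S_m$. We obtain a finite partition $\mathcal C$, whose cells are permuted by $S_m$, such that
$$\sum_{F\in\mathcal C}\min_{\omega\in A}P_\omega(F)=\Big(\bigwedge_{\omega\in A}P_\omega\Big)(\mathbb R^m)\quad\text{for every nonempty }A. \tag{7}$$
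Fix $\gamma>0$. Say that the data *pass* if every cell $F$ has empirical frequency at most $P(F)+\gamma/|\mathcal C|$. If they pass, reject everything with probability $\min\{1,\alpha/(\rho(P)+\gamma)\}$. In all other cases reject nothing. Under $P$, the data pass with probability tending to one.

To check validity, let $\widehat\nu=n^{-1}\sum_{i\in\mathcal H_0}\mathsf{pt}_{X_i}$, with mass $t=|\mathcal H_0|/n$. Define
$$\widehat A=\{\omega:\widehat\nu(F)\le P_\omega(F)+\gamma/|\mathcal C|\text{ for all }F\in\mathcal C\}.$$
By (7), $t|\widehat A|/N\le\rho(P)+\gamma$. Passing implies $\omega_0\in\widehat A$, and (A) gives $\mathbb P\{\omega_0\in\widehat A\}=\mathbb E|\widehat A|/N$. Hence $t\,\mathbb P\{\text{pass}\}\le\rho(P)+\gamma$, and the FDR is at most $\alpha$. Let $\gamma\downarrow0$. □

## 5 Conclusion

In two-sample permutation testing, accumulation tests can be made valid without any assumption on the dependence between features. For the sign-based test in the setting of Theorem 3, with $m$ a power of two, the worst-case price on independent data has exact order $1/m$.

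Several limitations remain. The pair test has a small constant, but the matrix test does not: with $C=2$ and $\alpha=0.1$, it needs more than 120 samples per group. The complete family also requires enumerating every split, whereas the affine family uses only $2(m-1)$. For an experiment as small as that of [13], only Theorems 3 and 4 are informative, and the test in Theorem 4 is not meant for practice. We have not determined whether the factor $\Lambda$ is necessary, nor the optimal power when the features are strongly dependent.

## A Appendix: proof of Lemma 1

### A.1 The complete family

We use the following standard facts [4, 17]. Under $S_k$, the functions on the $s$-subsets of a $k$-set decompose into inequivalent, absolutely irreducible spaces $W_t$, for $0\le t\le\min\{s,k-s\}$. Their dimensions are $d_t(k)=\binom kt-\binom k{t-1}$. Each contains exactly one line fixed pointwise by the stabilizer of a given subset. Moreover,
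$$d_t(k)\ge k-1\quad(t\ge1,\ k\ge5),\qquad d_t(k)\ge k(k-3)/2\quad(t\ge2,\ k\ge9).$$

*Part 1.* Each $\Pi_\omega$ preserves $W_t$ and has trace one on it. The operator $\operatorname{avg}_\omega\Pi_\omega$ commutes with $G$, so it acts on $W_t$ as the scalar $1/d_t(m)$. Writing $v_t$ for the components of $v$,
$$\operatorname{avg}_\omega\|\Pi_\omega v\|^2=\sum_t\|v_t\|^2/d_t(m). \tag{8}$$
Part 1 follows because $m-1\ge2D$.

*Part 2.* Under $G_{\omega_0}=S_{m_1}\times S_{m_0}$, the functions on $\Omega$ decompose into tensor products $W_t\otimes W'_{t'}$. Each nontrivial product has dimension at least $m_*-1$.

*Part 3.* Write $\sigma=\|\xi\|\le C/2$ and $\xi=\xi^{(1)}+\xi^{(2)}$, with $\xi^{(1)}\in W_1$ and $\xi^{(2)}\in\bigoplus_{t\ge2}W_t$. We have $m(m-3)/2\ge2D^2$. By (8) and two applications of Cauchy–Schwarz, $\xi^{(2)}$ contributes at most
$$Ca\big(\operatorname{avg}_\omega\|\Pi_\omega\xi^{(2)}\|^2\big)^{1/2}\le\frac{C\sigma a}{\sqrt2\,D}.$$

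For $\xi^{(1)}$, define the vectors
$$\chi(\omega)=\frac{\mathbb 1_\omega-(m_1/m)\mathbf 1}{b}\in\mathbb R^m,\qquad b^2=\frac{m_0m_1}{m(m-1)}.$$
Then $|\chi(\omega)|^2=m-1$, and $u\mapsto u\cdot\chi$ is an isometry from $\mathbf 1^\perp$ onto $W_1$. Write $\xi^{(1)}=u\cdot\chi$ and $v=\operatorname{avg}(\mathbb 1_A\chi)$, so that $|u|\le\sigma$ and $|v|\le\sqrt a$. Averaging $u$ over $G_\omega$ projects it onto $\chi(\omega)$. Therefore
$$\langle\mathbb 1_A,\Pi_\omega\xi^{(1)}\rangle=\frac{(u\cdot\chi(\omega))\,(v\cdot\chi(\omega))}{m-1}.$$

Let $\theta=m_*/m\le1/2$, and let $w\perp\mathbf 1$ be a unit vector. Up to sign, $b\,(w\cdot\chi)$ is the sum of $m_*$ coordinates of $w$ sampled without replacement. The mean of a continuous convex function of such a sum is at most its mean under sampling with replacement [10, Theorem 4]. Hence
$$\operatorname{avg}(w\cdot\chi)^4\le\frac{\theta+3\theta^2}{\theta^2(1-\theta)^2}\le\frac{10}\theta .$$
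By Hölder's inequality, $\xi^{(1)}$ contributes at most
$$\frac{C\sqrt a\,|u|\,|v|\sqrt{10/\theta}}{m-1}\le\frac{\sqrt{20}\,C\sigma a}{2m_*-1}\le\frac{\sqrt5\,C\sigma a}{D}.$$
The first inequality uses $m\ge2m_*$ and the fact that $\sqrt m/(m-1)$ is decreasing. Since $\sqrt5+1/\sqrt2<3$, part 3 follows.

### A.2 The affine family

The orbits of $G_\omega$ are $\{\omega\}$, $\{\omega^c\}$ and the remaining $N-2$ splits. If $\operatorname{avg}v=0$, then $\Pi_\omega v$ agrees with $v$ at $\omega$ and $\omega^c$, and equals $-(v(\omega)+v(\omega^c))/(N-2)$ elsewhere.

*Part 1.* This formula gives $\|\Pi_\omega v\|^2\le(v(\omega)^2+v(\omega^c)^2)/(N-2)$, whose average is $\|v\|^2/(m-2)$.

*Part 2.* Let $\omega_0=\ker J$. We split the range of $I-\Pi_{\omega_0}$ into four irreducible pieces.

Functions that are odd under complementation correspond, through $v\mapsto\sum_\omega v(\omega)\mathbb 1_\omega$, to functions on the samples with mean zero in each group. The stabilizer acts 2-transitively on each group. This gives two irreducible pieces of dimension $m/2-1$.

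Even functions are mean-zero functions of the functional $u\notin\{0,J\}$. Those that are symmetric under $u\mapsto u+J$ form an irreducible piece of dimension $m/2-2$, because the stabilizer acts 2-transitively on the pairs $\{u,u+J\}$.

The antisymmetric ones are spanned by one line for each such pair. The maps $u\mapsto u+u(s)J$, for $s\in\omega_0$, act on these lines by the distinct characters $s\mapsto(-1)^{u(s)}$, and the stabilizer permutes the lines transitively. So this piece is irreducible, of dimension $m/2-1$. All four dimensions are at least $D$.

*Part 3.* Since $|\xi|\le C$, we have $|\langle\mathbb 1_A,\Pi_\omega\xi\rangle|\le\operatorname{avg}|\Pi_\omega\xi|\le4C/N\le C/D$. Multiply by $\mathbb 1_A(\omega)h(\omega)$ and average. □

## References

[1] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.

[2] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.

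[3] G. Blanchard, P. Neuvial and E. Roquain. Post hoc confidence bounds on false positives using reference families. *Ann. Statist.*, 2020.

[4] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[6] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

[7] A. Grandhi, W. Guo, J. M. Loh and S. Sarkar. False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490, 2026.

[8] M. G. G'Sell, S. Wager, A. Chouldechova and R. Tibshirani. Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. B*, 2016.

[9] J. Hemerik, A. Solari and J. J. Goeman. Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika*, 2019.

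[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[11] N. W. Koning and J. Hemerik. More efficient exact group invariance testing: using a representative subgroup. *Biometrika*, 2024.

[12] L. Lei, A. Ramdas and W. Fithian. A general interactive framework for false discovery rate control under structural constraints. *Biometrika*, 2021.

[13] A. Li and R. F. Barber. Accumulation tests for FDR control in ordered hypothesis testing. *J. Amer. Statist. Assoc.*, 2017. arXiv:1505.07352.

[14] G. Lynch, W. Guo, S. K. Sarkar and H. Finner. The control of the false discovery rate in fixed sequence multiple testing. *Electron. J. Stat.*, 2017.

[15] N. Meinshausen and P. Bühlmann. Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. *Biometrika*, 2005.

[16] D. T. Nguyen and W. Fithian. Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126, 2025.

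[17] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra*, 1977.

[18] J. P. Romano, A. M. Shaikh and M. Wolf. Control of the false discovery rate under dependence using the bootstrap and subsampling. *TEST*, 2008.

[19] A. Vesely, L. Finos and J. J. Goeman. Permutation-based true discovery guarantee by sum tests. *J. R. Stat. Soc. B*, 2023.

[20] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.
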